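# PSEUDO Q-PROPERTY, Q₀-PROPERTY AND COMPLEMENTARITY PROBLEMS FOR SINGULAR Z-TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The P, SSM and R₀ properties of a linear transformation have singular versions, obtained by restricting attention to its range. We study the corresponding existence question. For a Z-transformation $L$ on a Euclidean Jordan algebra with symmetric cone $K$, we characterize solvability of the linear complementarity problem for all $q$ in each of the sets $R(L)$, $\operatorname{int}K+R(L)$ and $K+R(L)$. On a simple algebra, such as the real symmetric or complex hermitian matrices, solvability on $R(L)$ holds exactly when $L$ is positive stable or annihilates an interior point of $K$. For Z-transformations that map some interior point into $K$, the other two results determine when strict feasibility, and when feasibility, implies solvability. They apply to all Lyapunov and Stein transformations with the $P_\#$-property.

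**Keywords:** Semidefinite Linear Complementarity Problem, Z-transformation, Q-property, Q₀-property, $P_\#$-property, Group Inverse, Euclidean Jordan Algebra.

**MSC:** 90C33, 15A09, 17C55.

## 1. INTRODUCTION

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$. We write $x\ge0$ for $x\in K$ and $x>0$ for $x\in\operatorname{int}K$. For a linear map $L:V\to V$ and $q\in V$, the *linear complementarity problem* $LCP(L,q)$ asks for an $x$ with

$$x\ge0,\qquad y=Lx+q\ge0,\qquad \langle x,y\rangle=0 .$$

It is *feasible* if some $x\ge 0$ has $y\ge0$, and *strictly feasible* if some $x\ge0$ has $y>0$. The map $L$ has the *Q-property* if every problem is solvable, and the *Q₀-property* if every feasible problem is solvable. The algebra $\mathbb R^n$ gives the classical problem [2]. The algebras $S^n$ and $H^n$ of real symmetric and complex hermitian matrices give the semidefinite problem [8, 9].

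We call $L$ a *Z-transformation* if $\langle Lx,y\rangle\le0$ whenever $x,y\ge0$ and $\langle x,y\rangle=0$. The main examples on $S^n$ and $H^n$ are the Lyapunov transformation $L_A(X)=AX+XA^*$ and the Stein transformation $S_A(X)=X-AXA^*$. Gowda and Tao [11] proved that a Z-transformation has the Q-property exactly when it is positive stable, that is, when all its eigenvalues have positive real part. This extends results of [8, 9] for $L_A$ and $S_A$.

For singular maps, Jeyaraman, Bisht and Sivakumar [14] studied the $P_\#$, pseudo SSM and $R_\#$ properties, in which the usual conditions are tested only on the range $R(L)$. For instance, a map on $S^n$ or $H^n$ has the *$P_\#$-property* if

$$X\in R(L),\quad XL(X)=L(X)X\le0\ \Longrightarrow\ X=0 .$$

Their results concern sign reversal and the boundedness of solution sets. In the nonsingular theory, such conditions also produce solutions. This leads to our question: *when is $LCP(L,q)$ solvable for every $q\in R(L)$?* We call this the *pseudo Q-property*.

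Following Guo's terminology for M-matrices [12], we call a Z-transformation *regular* if $Ld\ge0$ for some $d>0$. Regularity is equivalent to feasibility for all $q\in R(L)$, and for $L_A$ and $S_A$ it is equivalent to the $P_\#$-property. On $\mathbb R^n$, a feasible problem with a Z-matrix is solvable [1], so regularity answers the question there. We show that $\mathbb R^n$ is the only algebra for which it does. For an arbitrary Z-transformation on an arbitrary $V$, we characterize solvability

- for all $q\in R(L)$ (Theorem 3.3);
- for all $q\in\operatorname{int}K+R(L)$ (Theorem 4.4);
- for all $q\in K+R(L)$ (Theorem 4.5).

Each of the three conditions forces regularity. For regular $L$, the last two sets consist of the strictly feasible and the feasible $q$, respectively. On a simple algebra, the first answer is a dichotomy: there must be a $d>0$ with $Ld>0$ or with $Ld=0$. For the $P_\#$-operators $L_A$ and $S_A$, feasibility implies solvability only if the operator is positive stable, is zero, or belongs to one family on $S^2$.

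We now describe the closest earlier work. Sivakumar, Sushmitha and Tsatsomeros [19] introduced $Q_\#$-matrices, for which every $q$ in the range admits a solution that also lies in the range. We treat that stronger property in Corollary 3.6. Singular Z-transformations were studied in [4] and [7], with regard to range monotonicity and linear games. Gowda [7] left their complementarity properties for future study. Sivakumar [18] recently characterized the Q₀-property of $X\mapsto AXA^T$ for $A$ of rank one. Conditions that relate homogeneous solutions to the adjoint, and so guarantee existence, go back to Eaves [3]; see [16] for general existence results over symmetric cones. The sufficiency part of Theorem 4.4 is an argument of that kind. We have not found the three characterizations in the literature.

Section 2 collects the background and some estimates. Section 3 treats the pseudo Q-property, and Section 4 treats strictly feasible and feasible problems.

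## 2. PRELIMINARIES

We use the trace inner product and denote the unit of $V$ by $e$. The adjoint and the null space of $L$ are $L^*$ and $N(L)$. A map is *positive* if it sends $K$ into $K$.

The algebra $V$ is the orthogonal sum of its simple ideals, and $x_J$ denotes the component of $x$ in the ideal $J$. For an idempotent $c$, let $V(c)=\{x:c\circ x=x\}$. This is a subalgebra, and the orthogonal projection $P_c$ onto it is positive. For orthogonal idempotents $a,b$, put
$$V(a,b)=\{z:a\circ z=b\circ z=z/2\}.$$
The *support* $\operatorname{supp}x$ of $x\ge0$ is the sum of the spectral idempotents belonging to its positive eigenvalues. For matrices, it is the orthogonal projection onto the range.

We use the following standard facts; see [5], and [10] for (J3).

**(J1)** Let $x,y\ge0$. Then $x\perp y$ if and only if $y\in V(e-\operatorname{supp}x)$. Also, $y\in V(\operatorname{supp}x)$ if and only if $y\le tx$ for some $t>0$. If $y\in V(c)$ and $y\le e$, then $y\le c$.

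**(J2)** For orthogonal idempotents $a,b$, the sum $V(a+b)=V(a)\oplus V(a,b)\oplus V(b)$ is orthogonal. If $a,b$ are primitive and lie in the same simple ideal, some $z\in V(a,b)$ has $z^2=a+b$.

**(J3)** Let $u\ge0$ have support $a$, with inverse $u^{-1}$ in $V(a)$. Let $z\in V(a,b)$, $v\in V(b)$, and let $P(z)$ be the quadratic representation of $z$. Then $P(z)u^{-1}\in V(b)$, and $u+z+v\ge0$ if and only if $v\ge P(z)u^{-1}$.

**(J4)** Rank is lower semicontinuous, and $\operatorname{rank}P_cy\le\operatorname{rank}y$ for $y\ge0$.

The adjoint of a Z-transformation is again a Z-transformation. We need two known results.

**Theorem 2.1.** ([17]) *If $L$ is a Z-transformation, then $\exp(-tL)$ is positive for $t\ge0$. The least real part of an eigenvalue of $L$ is itself an eigenvalue, with an eigenvector in $K$.*

**Theorem 2.2.** ([11]) *A Z-transformation $L$ has the Q-property if and only if it is positive stable, if and only if $Ld>0$ for some $d>0$.*

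Throughout, we write
$$C=K\cap N(L),\qquad C'=K\cap N(L^*).$$

**Lemma 2.3.** *Let $L$ be a Z-transformation, $x\in C$ and $c=\operatorname{supp}x$. Then $V(c)$ is $L$-invariant and $V(e-c)$ is $L^*$-invariant.*

*Proof.* If $0\le u\le x$, then $0\le\exp(-tL)u\le x$. If $v\ge0$ and $v\perp x$, then $\exp(-tL^*)v$ is in $K$ and is orthogonal to $x$. Apply (J1) and differentiate at $t=0$. □

The next estimate bounds $y$ even when $x$ cannot be bounded.

**Lemma 2.4.** *Let $L$ be a Z-transformation, let $x$ solve $LCP(L,q)$, and put $y=Lx+q$. Then:*

*(a) $\|y\|^2\le\langle q,y\rangle$; in particular, $\|y\|\le\|q\|$.*

*(b) If $y\ne0$, there is a primitive idempotent $a$ with $y\circ a=\lambda_{\max}(y)a$ and $\lambda_{\max}(y)\le\langle q,a\rangle$.*

*Proof.* If $v\ge0$ and $v\perp x$, the Z-property gives $\langle y,v\rangle\le\langle q,v\rangle$. For (a), take $v=y$. For (b), take the member of a Jordan frame of $y$ that belongs to the largest eigenvalue. □

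When $V=R(L)\oplus N(L)$, the *group inverse* $L^\#$ is the map that inverts $L$ on $R(L)$ and vanishes on $N(L)$. Then $E=I-LL^\#$ is the projection onto $N(L)$ along $R(L)$, and

$$y=Lx+q\ \Longrightarrow\ x=Ex+L^\#(y-q).\tag{1}$$

**Lemma 2.5.** *Let $L$ be a regular Z-transformation. Then $\exp(-tL)$ is bounded for $t\ge0$, $L^\#$ exists, and $E$ is positive. Put*
$$\sigma=\operatorname{supp}(E^*e),\qquad\tau=e-\sigma .$$
*The following statements hold.*

*(a) If $Lx\ge0$, then $Ex\le x$.*

*(b) If $0\neq y\in K\cap R(L)$, then $L^\#y\ge0$ and $\langle L^\#y,y\rangle>0$.*

*(c) $N(L^*)\subseteq V(\sigma)$, $V(\sigma)^\perp\subseteq R(L)$, $E=EP_\sigma$, and $K\cap R(L)=K\cap V(\tau)$.*

*(d) $\langle v,Ee\rangle>0$ for every nonzero $v\in K\cap V(\sigma)$.*

*(e) Let $x\in C$ and $s=\operatorname{supp}(P_\sigma x)$. If $u\ge0$ and $u\perp\sigma-s$, then $Eu\in V(\operatorname{supp}x)$.*

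*(f) $LCP(L,q)$ is feasible if and only if $q\in K+R(L)$. It is strictly feasible if and only if $q\in\operatorname{int}K+R(L)$.*

*Proof.* If $Lx\ge0$, then $\exp(-tL)x\le x$ for $t\ge0$, by differentiation. Taking $x=d$ shows that the positive semigroup is bounded. Hence $N(L^2)=N(L)$, and $L^\#$ exists. The averages $T^{-1}\int_0^T\exp(-tL)\,dt$ tend to $E$. Thus $E$ is positive and (a) holds.

(b) Apply (a) to $u=L^\#y$, for which $Eu=0$. If $u\perp y$, then $\|y\|^2=\langle Lu,y\rangle\le0$, which is false.

(c) If $w\in N(L^*)$, then $-tE^*e\le w\le tE^*e$ for large $t$, so $w\in V(\sigma)$. Taking orthogonal complements gives $V(\sigma)^\perp\subseteq R(L)=N(E)$. This subspace contains $V(\tau)$. Conversely, every element of $K\cap R(L)$ is orthogonal to $E^*e$.

(d) By (a) and (c), $d-Ed\in V(\tau)$. Hence $\langle E^*v,d\rangle=\langle v,d\rangle>0$. So $E^*v$ is a nonzero element of $K$, and $\langle E^*v,e\rangle>0$.

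(e) We have $P_\sigma u\in V(s)$, so $P_\sigma u\le tP_\sigma x$ for some $t$. Applying $E$ gives $0\le Eu\le tx$.

(f) If $q=v-Lu$, then for large $t$ we have $u+td\ge0$ and $L(u+td)+q\ge v$. The converse implications are clear. □

Thus $\sigma$ is the largest support of an element of $C'$. The idempotents $\sigma$ and $\tau$ are analogues of the recurrent and transient projections of a quantum Markov semigroup; compare [6].

## 3. PSEUDO Q-PROPERTY

The main result of this section is Theorem 3.3. We then specialize it to simple algebras and to the Lyapunov and Stein transformations.

**Definition 3.1.** *A linear map $L:V\to V$ has the pseudo Q-property if $LCP(L,q)$ is solvable for every $q\in R(L)$.*

The following lemma contains the obstruction to solvability. It is stated in the generality needed for Section 4.

**Lemma 3.2.** *Let $L$ be a regular Z-transformation. Let $x\in C$, $c=\operatorname{supp}x$ and $s=\operatorname{supp}(P_\sigma x)$. Suppose that $s=\operatorname{supp}w$ for some $w\in C'$, and that $LCP(L,q)$ is solvable for every $q\in(e-s)+R(L)$. Then*
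$$V(s,e-s)\cap R(L)\subseteq V(c).$$
*Moreover, $s_J+\tau_J\le c$ for every simple ideal $J$ with $s_J\ne0$ and $\tau_J\ne0$.*

*Proof.* Let $b\in V(s,e-s)\cap R(L)$. Replacing $b$ by $-b$ if necessary, assume that $\langle L^\#b,e-c\rangle\ge0$. Let $u$ solve the problem for $q=e-s+b$, and put $y=Lu+q$.

Since $\langle w,y\rangle=\langle w,q\rangle=0$, we have $y\in V(e-s)$. Every primitive idempotent $a\in V(e-s)$ has $\langle q,a\rangle=1$. Hence $y\le e-s$, by Lemma 2.4(b). Put
$$v=e-s-y=-b-Lu .$$
Then $v\in K\cap R(L)$ and $v\le e$, so $v\le\tau$. It follows that $y\ge\sigma-s$, and so $u\perp\sigma-s$. Lemma 2.5(e) gives $Eu\in V(c)$.

By (1), $u=Eu-L^\#v-L^\#b$. Therefore
$$\langle u,e-c\rangle+\langle L^\#v,e-c\rangle+\langle L^\#b,e-c\rangle=0 .$$
All three terms are nonnegative, so the element $u+L^\#v$ of $K$ lies in $V(c)$. By Lemma 2.3, $b=-L(u+L^\#v)\in V(c)$.

For the last assertion, take primitive idempotents $a\le s_J$ and $a'\le\tau_J$, and take $z\in V(a,a')$ with $z^2=a+a'$. Then $z\in V(s,e-s)$ and $z\in V(\sigma)^\perp\subseteq R(L)$. Thus $z$ belongs to the subalgebra $V(c)$, and so does $a+a'$. As $a$ and $a'$ are arbitrary, $s_J+\tau_J\le c$. □

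**Theorem 3.3.** *For a Z-transformation $L$ on $V$, the following statements are equivalent:*

*(i) $L$ has the pseudo Q-property.*

*(ii) $L$ is regular, and there is an $x\in C$ such that $x_J$ is interior to $K\cap J$ in $J$ for every simple ideal $J\not\subseteq R(L)$.*

*Proof.* (i) ⇒ (ii): If $u$ is feasible for $q=Le$, then $u+e>0$ and $L(u+e)\ge0$. So $L$ is regular.

Take $x=Ee$. By Lemma 2.5(d), $P_\sigma x$ has support $\sigma$. Since $e-\sigma=\tau\in R(L)$, Lemma 3.2 applies with $s=\sigma$ and $w=E^*e$.

Let $J\not\subseteq R(L)$. Then $\sigma_J\ne0$, by Lemma 2.5(c). If $\tau_J\ne0$, Lemma 3.2 gives $e_J\le\operatorname{supp}x$. If $\tau_J=0$, then $J\subseteq V(\sigma)$, and Lemma 2.5(d) gives the same conclusion.

(ii) ⇒ (i): Let $W$ be the sum of the simple ideals contained in $R(L)$, and let $\Pi$ be the orthogonal projection onto $W$. By Lemma 2.5(b), the map $G=\Pi L^\#|_W$ satisfies
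$$\langle Gy,y\rangle\ge\gamma\|y\|^2\qquad(y\in K\cap W)$$
for some $\gamma>0$. Such a strictly copositive map has the Q-property on $W$, by Karamardian's theorem [15].

Fix $q\in R(L)$. For $t>0$, let $y_t\in W$ solve $LCP(G,\Pi(tx-L^\#q))$, with $y_t=0$ if $W=\{0\}$. Put
$$u_t=tx+L^\#(y_t-q).$$
Then $Lu_t+q=y_t\ge0$, $\Pi u_t\ge0$ and $u_t\perp y_t$. Since $\langle x,y_t\rangle\ge0$, we obtain $\gamma\|y_t\|^2\le\langle L^\#q,y_t\rangle$. Thus $y_t$ is bounded independently of $t$. For large $t$, the components of $u_t$ in all the remaining ideals are therefore in $K$, and $u_t$ solves $LCP(L,q)$. □

**Corollary 3.4.** *Let $V$ be simple and let $L$ be a Z-transformation. Then $L$ has the pseudo Q-property if and only if there is a $d>0$ with $Ld>0$ or $Ld=0$.*

*Proof.* If $L$ is invertible, use Theorem 2.2. Otherwise, $V\not\subseteq R(L)$, and Theorem 3.3 applies. □

When $Ld=0$, the element $td-L^\#q$ solves the problem with $y=0$ for large $t$. So, for a singular Z-transformation on a simple algebra, solvability on the range occurs only when every equation $Lx+q=0$ with $q\in R(L)$ already has a solution in $K$.

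**Corollary 3.5.** *Every regular Z-transformation on $V$ has the pseudo Q-property if and only if $V$ is isomorphic to $\mathbb R^n$.*

*Proof.* If all simple ideals have rank one, then $x=Ee$ satisfies Theorem 3.3(ii), by Lemma 2.5(c) and (d). Otherwise, let $a$ be a primitive idempotent in a simple ideal $J$ of rank at least two. The map $Lx=a\circ x$ is a self-adjoint Z-transformation with $Le\ge0$ and $N(L)=V(e-a)$. Thus $J\not\subseteq R(L)$, while no element of $C$ has an interior component in $J$. □

We can now settle the stronger property of [19] in the simple case.

**Corollary 3.6.** *Let $V$ be simple and let $L$ be a Z-transformation. Then $LCP(L,q)$ has a solution in $R(L)$ for every $q\in R(L)$ if and only if $L$ is positive stable or $L=0$.*

*Proof.* Sufficiency is clear. For necessity, $L$ is regular by Theorem 3.3. For $q\in R(L)$, a solution $x\in R(L)$ and its $y$ both lie in $K\cap R(L)\subseteq V(\tau)$. The space $V(\tau)$ is $L$-invariant, by Lemma 2.3 applied to $L^*$. Hence $q=y-Lx\in V(\tau)$, and $R(L)\subseteq V(\tau)$.

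Since $V(\sigma,\tau)\subseteq R(L)$, we get $V(\sigma,\tau)=\{0\}$. By (J2), $\sigma=0$ or $\tau=0$. In the first case, $L$ is invertible and Theorem 2.2 applies. In the second, $L=0$. □

We turn to $L=L_A$ or $L=S_A$ on $S^n$ or $H^n$, with $A$ real in the case of $S^n$. The following terms let us treat both transformations together.

- An eigenvalue of $A$ is *critical* if it lies on the imaginary axis (for $L_A$) or on the unit circle (for $S_A$).
- $A$ is *stable* if all its eigenvalues lie in the open right half-plane (for $L_A$) or in the open unit disc (for $S_A$).
- $A$ is *neutral* if it is diagonalizable over $\mathbb C$ and all its eigenvalues are critical.
- $A$ is *marginally stable* if it is similar to the direct sum of a stable matrix and a neutral matrix, either of which may be absent.

By the theorems of Lyapunov and Stein, $A$ is stable exactly when $L(D)>0$ for some $D>0$.

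**Lemma 3.7.** *Let $L=L_A$ or $L=S_A$.*

*(a) A subspace $U$ is the range of an element of $C$ if and only if $U$ is $A$-invariant and $A|_U$ is neutral.*

*(b) $L$ is regular if and only if $A$ is marginally stable, if and only if $L$ has the $P_\#$-property.*

*Proof.* (a) Let $X\in C$ have range $U$. For $L_A$, the equation $L(X)=0$ shows that $N(X)$ is $A^*$-invariant. For $S_A$, it shows that $AU=U$. In both cases, $U$ is $A$-invariant. On $U$, the equation says that $X^{-1/2}AX^{1/2}$ is skew-adjoint or unitary, respectively. Conversely, a neutral matrix is similar to such a matrix over the ground field, and the argument reverses.

(b) If $A$ is marginally stable, then (a), the theorems of Lyapunov and Stein, and a congruence show that $L$ is regular. This also holds on $H^n$ when $A$ is real. So $L^\#$ exists on $H^n$. By [14, Theorems 3.11 and 3.16], if $L^\#$ exists and the spectrum of $A$ lies in the closed right half-plane, respectively the closed unit disc, then $L$ has the $P_\#$-property on $H^n$. This property passes to $S^n$ by restriction.

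Conversely, suppose that $L$ is regular or has the $P_\#$-property. Then $L^\#$ exists and the eigenvalues of $L$ have nonnegative real parts, by Lemma 2.5 or by [14, Lemma 3.5 and Theorem 3.6].

If $Au=\lambda u$ with $u\neq0$, then $uu^*$ is an eigenvector of $L$ for $2\operatorname{Re}\lambda$, respectively $1-|\lambda|^2$. These numbers are therefore nonnegative. If $\lambda$ is critical and $Av=\lambda v+u$, then
$$L_A(uv^*+vu^*)=2uu^*,\qquad\text{respectively}\qquad S_A(\bar\lambda uv^*+\lambda vu^*)=-2uu^* .$$
This contradicts $R(L)\cap N(L)=\{0\}$. On $S^n$, take real parts throughout. Thus $A$ is marginally stable. □

**Corollary 3.8.** *The transformation $L_A$, or $S_A$, has the pseudo Q-property if and only if $A$ is stable or neutral.*

*Proof.* Combine Corollary 3.4 and Lemma 3.7(a). □

Thus a $P_\#$-operator $L_A$ or $S_A$ fails to be solvable on its own range as soon as $A$ has both critical and noncritical eigenvalues.

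**Example 3.9.** Let $A=\operatorname{diag}(1,0)$, so that $L_A$ is the $P_\#$-operator of [14, Example 3.2]. The matrix $Q=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ lies in $R(L_A)$, and
$$Y=L_A(X)+Q=\begin{pmatrix}2x_{11}+1&x_{12}+1\\x_{12}+1&0\end{pmatrix}.$$
Every feasible $X$ has $x_{12}=-1$, and hence $x_{11}>0$. Then $\langle X,Y\rangle=x_{11}(2x_{11}+1)>0$, so there is no solution.

## 4. Q₀-PROPERTY

In this section we allow $q$ to leave the range. Theorem 4.4 treats $\operatorname{int}K+R(L)$, and Theorem 4.5 treats $K+R(L)$. We need three lemmas. The first shows that regularity is again forced.

**Lemma 4.1.** *Let $L$ be a Z-transformation. If $LCP(L,q)$ is solvable for every $q\in\operatorname{int}K+R(L)$, then $L$ is regular.*

*Proof.* Let $\alpha$ be the least real part of an eigenvalue of $L$. By Theorem 2.1, $L^*w=\alpha w$ for some nonzero $w\ge0$. If $\alpha<0$, pairing with $w$ shows that $q=Le+\delta e$ is infeasible for $0<\delta<-\alpha$. Thus $\alpha\ge0$, and
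$$(\varepsilon I+L)^{-1}=\int_0^\infty\exp(-\varepsilon t)\exp(-tL)\,dt$$
is positive for $\varepsilon>0$. By Theorem 2.2, we may assume that $\alpha=0$.

Choose $y_0\in K\cap R(L)$ with the largest possible support $f$. Then $K\cap R(L)\subseteq V(f)$. Let $x_k$ solve the problem for $q_k=L(e-f)+e/k$, and put $y_k=Lx_k+q_k$. By Lemma 2.4, $(y_k)$ is bounded. Each limit point $y$ lies in $K\cap R(L)$ and satisfies
$$\|y\|^2\le\langle L(e-f),y\rangle\le0 .$$
Hence $L(x_k+e-f)\to0$. If $u=L^*v\ge0$, then
$$0\le\langle u,e-f\rangle\le\langle v,L(x_k+e-f)\rangle\to0 .$$
We have proved that

$$K\cap R(L^*)\subseteq V(f).\tag{2}$$

Let $m$ be the size of the largest Jordan block of $L$ for the eigenvalue $0$, and let $\Pi_0$ be the corresponding spectral projection. The map
$$F=\lim_{\varepsilon\downarrow0}\varepsilon^m(\varepsilon I+L)^{-1}=(-L)^{m-1}\Pi_0$$
is positive and nonzero, so $0\ne F^*e\in C'$. If $m\ge2$, then $F^*e\in V(f)$ by (2). But $F^*e\perp y_0$, which forces $F^*e=0$. Hence $m=1$, $L^\#$ exists, and $E=F$ is positive.

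Put $u=L^\#y_0=\lim_{\varepsilon\downarrow0}(\varepsilon I+L)^{-1}y_0$ and $d=Ee+u$. Then $u\ge0$, $d\ge0$ and $Ld=y_0\ge0$. Suppose that $v\ge0$ and $v\perp d$. From $v\perp Ee$ we get $E^*v=0$, so $v\in R(L^*)$, and $v\in V(f)$ by (2). From $v\perp u$ we get $\langle y_0,v\rangle=\langle Lu,v\rangle\le0$. Thus $v=0$, and $d>0$. □

**Lemma 4.2.** *Let $L$ be a regular Z-transformation such that every strictly feasible problem is solvable. Let $x\in C$, $c=\operatorname{supp}x$, $s=\operatorname{supp}(P_\sigma x)$ and $s'=\sigma-s$. Then $s$ and $s'$ are supports of elements of $C'$, and $s\le c$.*

*Proof.* Let $\mathcal S$ be the set of supports of elements of $C'$.

*Step 1: if $r\in\mathcal S$, then $\sigma-r\in\mathcal S$.* Write $r=\operatorname{supp}w$ with $w\in C'$, put $f=e-r$, and fix $\beta>0$. Let $x_k$ solve the strictly feasible problem for
$$q_k=f+\beta Lr+e/k .$$
By Lemma 2.4, we may assume that $y_k=Lx_k+q_k$ converges to some $y$. Since $\langle w,y_k\rangle=\langle w,e\rangle/k$, we have $y\in V(f)$.

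If $y\ne0$, pass to a convergent subsequence of the idempotents supplied by Lemma 2.4(b). The limit $a$ satisfies $y\circ a=\lambda_{\max}(y)a$, so $a\in V(f)$. By the Z-property,
$$\lambda_{\max}(y)\le\langle f+\beta Lr,a\rangle\le1 .$$
Thus $0\le y\le f$ in all cases. Also $f-y\in R(L)$, so $f-y\le\tau$. This means that $y\ge\sigma-r$.

By (1) and $Ex_k\ge0$,
$$0=\langle x_k,y_k\rangle\ge\langle L^\#(y_k-q_k),y_k\rangle .$$
Let $k\to\infty$, and use $L^\#Lr=r-Er$ and $r\perp y$. We obtain
$$\beta\langle Er,\sigma-r\rangle\le\beta\langle Er,y\rangle\le\langle L^\#(f-y),y\rangle\le\|L^\#\|\,\|e\|^2 .$$
As $\beta$ is arbitrary, $\langle r,E^*(\sigma-r)\rangle=0$. Thus $E^*(\sigma-r)\in V(\sigma-r)$.

Since $r$ is bounded above by a multiple of $w$, we also have $E^*r\in V(r)$. The sum $E^*\sigma$ of these two elements has support $\sigma$, because $E^*e\le t\sigma$ implies $E^*e\le tE^*\sigma$. Hence $E^*(\sigma-r)$ has support $\sigma-r$.

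*Step 2: $s,s'\in\mathcal S$.* The element $E^*s'$ lies in $V(\sigma)$, and $\langle E^*s',x\rangle=\langle s',x\rangle=0$. So its support $r$ satisfies $r\le s'$. Put $g=s'-r$. From $g\le s'$ we get $E^*g\in V(r)$. From $g\le\sigma-r\in\mathcal S$ we get $E^*g\in V(\sigma-r)$. Hence $E^*g=0$, and $g=0$ by Lemma 2.5(d). Thus $s'\in\mathcal S$, and $s\in\mathcal S$ by Step 1.

*Step 3: $s\le c$.* Choose $w,w'\in C'$ with supports $s,s'$. By Lemma 2.3 applied to $L^*$, we have $Ls\in V(e-s')$. Choose $\varepsilon>0$ with $\varepsilon Ls\le(e-s')/2$. For $k\ge2$, let $x_k$ solve the strictly feasible problem for
$$q_k=s'+\varepsilon Ls+(e-s')/k ,$$
and put $y_k=Lx_k+q_k$.

Since $q_k\le e$, Lemma 2.4(b) gives $y_k\le e$. Moreover, $\langle w',e-y_k\rangle=\langle w',e-q_k\rangle=0$. Hence $y_k\ge s'$ and $x_k\perp s'$. By Lemma 2.5(e), $Ex_k\in V(c)$, and likewise $Es\in V(c)$.

Each limit point $y$ of $(y_k)$ satisfies $y\ge s'$ and $y\perp w$, and so $y\perp s$. Consequently,
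$$\|y\|^2\le\langle s'+\varepsilon Ls,y\rangle\le\langle s',y\rangle ,$$
which forces $y=s'$. Thus $y_k-q_k\to-\varepsilon Ls$. By (1),
$$0\le\langle x_k,e-c\rangle=\langle L^\#(y_k-q_k),e-c\rangle\longrightarrow-\varepsilon\langle s-Es,e-c\rangle=-\varepsilon\langle s,e-c\rangle .$$
Therefore $s\le c$. □

The third lemma uses the usual truncation of a complementarity problem.

**Lemma 4.3.** *Let $L$ be a regular Z-transformation, and suppose that $LCP(L,q)$ has no solution. Then there are $\theta_k>0$ and solutions $x_k$ of $LCP(L,q+\theta_ke)$ such that $x_k/\operatorname{tr}x_k$ converges to a nonzero element of $C$.*

*Proof.* By the Hartman–Stampacchia theorem [13], the compact convex set $\{u\ge0:\operatorname{tr}u\le k\}$ contains a point $x_k$ that minimizes $\langle Lx_k+q,\cdot\rangle$ over that set. The minimum is $-k\theta_k$, where
$$\theta_k=\max\{0,-\lambda_{\min}(Lx_k+q)\}.$$
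Then $y_k=Lx_k+q+\theta_ke\ge0$, and $\langle x_k,y_k\rangle=\theta_k(\operatorname{tr}x_k-k)\le0$. So $x_k$ solves $LCP(L,q+\theta_ke)$. By hypothesis, $\theta_k>0$, and hence $\operatorname{tr}x_k=k$.

Along a subsequence, $x_k/k\to x\ne0$ and $\theta_k/k\to\theta\ge0$. Then $x$ solves $LCP(L,\theta e)$, and $y=Lx+\theta e\le\theta e$ by Lemma 2.4(b). Thus $-Lx\in K\cap R(L)$ and $-Lx\le\theta e$. It follows that $-Lx\le\theta\tau$, that is, $y\ge\theta\sigma$.

If $\theta>0$, then $x\perp\sigma$, so $Ex=0$. Lemma 2.5(a), applied to $-x$, gives $x\le0$, a contradiction. So $\theta=0$ and $Lx=0$. □

**Theorem 4.4.** *For a Z-transformation $L$ on $V$, the following statements are equivalent:*

*(i) $LCP(L,q)$ is solvable for every $q\in\operatorname{int}K+R(L)$.*

*(ii) $LCP(L,q)$ has a nonempty bounded solution set for every such $q$.*

*(iii) $L$ is regular, and for each nonzero $x\in C$ there is a nonzero $w\in C'$ with $w\le x$.*

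*Proof.* (ii) ⇒ (i): This is immediate.

(i) ⇒ (iii): By Lemma 4.1, $L$ is regular. Let $0\ne x\in C$. Since $x=EP_\sigma x$, the idempotent $s$ of Lemma 4.2 is nonzero. That lemma gives $w\in C'$ with support $s\le\operatorname{supp}x$. A small positive multiple of $w$ is as required.

(iii) ⇒ (ii): Let $q=u+Lv$ with $u>0$, and suppose that the solution set is empty or unbounded. Then there are $\theta_k\ge0$ and solutions $x_k$ of $LCP(L,q+\theta_ke)$ with $x_k/\operatorname{tr}x_k\to x\in C\setminus\{0\}$. In the first case, this is Lemma 4.3. In the second, take $\theta_k=0$ and $\operatorname{tr}x_k\to\infty$, and note that $Lx_k$ is bounded by Lemma 2.4(a).

Put $y_k=Lx_k+q+\theta_ke$. By Lemma 2.4(a), a subsequence of $y_k/(1+\theta_k)$ converges to some $y\ge0$, and $y\perp x$. For $w$ as in (iii), it follows that $y\perp w$. However,
$$\frac{\langle w,y_k\rangle}{1+\theta_k}=\frac{\langle w,u\rangle+\theta_k\langle w,e\rangle}{1+\theta_k}\ge\min\{\langle w,u\rangle,\langle w,e\rangle\}>0 .$$
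This is a contradiction. □

We next include the boundary of the set of feasible $q$.

**Theorem 4.5.** *For a Z-transformation $L$ on $V$, the following statements are equivalent:*

*(i) $LCP(L,q)$ is solvable for every $q\in K+R(L)$.*

*(ii) $L$ is regular and has the Q₀-property.*

*(iii) $L$ is regular, and for every $x\in C$ and every simple ideal $J$ with $\langle x,\sigma_J\rangle>0$, at least one of the following holds:*

- *(α) $e_J\le\operatorname{supp}x$;*
- *(β) $\tau_J\le\operatorname{supp}x$, and $L^*$ vanishes on $V(\sigma_J)$.*

*Proof.* The equivalence of (i) and (ii) follows from Lemmas 4.1 and 2.5(f).

(ii) ⇒ (iii): Let $x\in C$. Take $c,s,s'$ as in Lemma 4.2, and take $w,w'\in C'$ with supports $s,s'$. Let $\langle x,\sigma_J\rangle>0$, so that $s_J\ne0$. Lemmas 3.2 and 4.2 give $\tau_J\le c$ and $s_J\le c$. If $s'_J=0$, then (α) holds. Assume that $s'_J\ne0$. We show that $L^*$ vanishes on $V(\sigma_J)$.

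By Lemma 2.3, the spaces $V(s)$, $V(s')$ and $V(\sigma)$ are $L^*$-invariant, while $V(e-s)$ and $V(e-s')$ are $L$-invariant. Hence
$$V(s,s')=V(\sigma)\cap V(e-s)^\perp\cap V(e-s')^\perp$$
is $L^*$-invariant. Thus $N(L^*)$ is the orthogonal sum of its intersections with $V(s)$, $V(s,s')$ and $V(s')$.

Suppose that $z\in V(s,s')$ is orthogonal to $N(L^*)\cap V(s,s')$. Then $z\in N(L^*)^\perp=R(L)$, so $z\in V(c)$ by Lemma 3.2. But $c\le e-s'$, and $V(e-s')\perp V(s,s')$. Hence $z=0$. We conclude that

$$V(s,s')\subseteq N(L^*).\tag{3}$$

Let $a\le s_J$ and $b\le s'_J$ be primitive idempotents, and choose $z\in V(a,b)$ with $z^2=a+b$. The element $P(z)w^{-1}$ lies in $V(s')\cap V(a+b)=\mathbb Rb$. Its trace is $\langle w^{-1},z^2\rangle=\langle w^{-1},a\rangle>0$. So it equals $\mu b$ for some $\mu>0$, and $w+z+\mu b\ge0$ by (J3).

Apply $T=\exp(-tL^*)$, where $t\ge0$. By (3), $w+z+\mu Tb\ge0$. Since $Tb\in V(s')$, (J3) gives $Tb\ge b$. On the other hand, $\langle Tb-b,Ee\rangle=0$. Lemma 2.5(d) gives $Tb=b$, and therefore $L^*b=0$.

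The primitive idempotents $b\le s'_J$ span $V(s'_J)$, so $L^*$ vanishes there. Interchanging $(s,w)$ and $(s',w')$ in the last two paragraphs shows that it vanishes on $V(s_J)$. Together with (3), this proves (β).

(iii) ⇒ (i): Suppose that the problem for some $q\in K+R(L)$ has no solution. Take $x_k$ and $\theta_k$ from Lemma 4.3, let $x\in C\setminus\{0\}$ be the limit given there, and put $y_k=Lx_k+q+\theta_ke$. Then

$$\langle v,y_k\rangle\ge\theta_k\langle v,e\rangle>0\qquad\text{for every nonzero }v\in C'.\tag{4}$$

Let $\mathcal J$ be the set of simple ideals $J$ with $\langle x,\sigma_J\rangle>0$. It is nonempty, because $x=EP_\sigma x$.

*Case (i): (β) holds for some $J\in\mathcal J$.* By (4), $P_{\sigma_J}y_k$ has support $\sigma_J$. So $\operatorname{rank}(y_k)_J\ge\operatorname{rank}\sigma_J$. The support of $x_J$ dominates $\tau_J$ and is different from it. Hence $\operatorname{rank}(x_k)_J>\operatorname{rank}\tau_J$ for large $k$. These two orthogonal elements of $K\cap J$ have ranks whose sum exceeds the rank of $J$, which is impossible.

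*Case (ii): (α) holds for every $J\in\mathcal J$.* For large $k$, we have $(y_k)_J=0$ for all $J\in\mathcal J$. Write $E^*e=w_1+w_2$, where $w_1\ne0$ collects the components in these ideals. Then $w_2$ lies in
$$W=\bigoplus_{J\notin\mathcal J}V(\sigma_J)=V(\sigma)\cap V(e-\operatorname{supp}x),$$
which is $L^*$-invariant by Lemma 2.3. Thus $L^*w_1=-L^*w_2\in W$.

Since $w_1\perp W$, the Z-property gives $\langle L^*w_1,v\rangle\le0$ for $v\in K\cap W$. Hence $L^*w_1\le0$. Now $\langle L^*w_1,Ee\rangle=0$, and Lemma 2.5(d) gives $L^*w_1=0$. So $w_1\in C'$ and $\langle w_1,y_k\rangle=0$, contrary to (4). □

On $\mathbb R^n$, condition (α) always holds, and we recover the classical result [1] for regular Z-matrices. On a simple algebra, the criterion becomes a short list.

**Corollary 4.6.** *Let $V$ be simple and let $L$ be a Z-transformation. Then $LCP(L,q)$ is solvable for every $q\in K+R(L)$ if and only if one of the following holds:*

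*(a) $L$ is positive stable.*

*(b) $N(L)$ is spanned by an interior point of $K$.*

*(c) $L$ is regular, $N(L^*)=V(\sigma)$, and $\tau\le\operatorname{supp}x$ for every nonzero $x\in C$.*

*Proof.* Each of (a), (b) and (c) implies Theorem 4.5(iii). Conversely, assume that condition. Every nonzero $x\in C$ has $\langle x,\sigma\rangle>0$. If some such $x$ lies on the boundary of $K$, then (β) holds for it, and (c) follows.

Otherwise, note that $C=E(K)$ spans $N(L)$. A subspace of dimension at least two that meets $\operatorname{int}K$ also contains a nonzero boundary point of $K$. Thus either (b) holds or $L$ is invertible. In the latter case, (a) follows from Theorem 2.2. □

The next example shows that case (c) includes nonzero maps with large null spaces.

**Example 4.7.** Let $n\ge3$, and let $\psi$ be a nonzero positive linear functional on $S^{n-1}$. For $X\in S^n$, denote its leading block of order $n-1$ by $X_1$, and set
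$$L(X)=X-\operatorname{diag}(X_1,\psi(X_1)).$$
This is a Z-transformation whose null space has dimension $n(n-1)/2$ and contains a positive definite matrix. Here $\sigma=\operatorname{diag}(I,0)$ and $N(L^*)=V(\sigma)$.

For every such $\psi$, the map $L$ has the pseudo Q-property, and all strictly feasible problems are solvable. By Corollary 4.6, it has the Q₀-property exactly when $\psi(X_1)>0$ for all nonzero $X_1\ge0$. So it has that property for $\psi(X_1)=\operatorname{tr}X_1$, but not for $\psi(X_1)=x_{11}$.

We finish with the Lyapunov and Stein transformations.

**Theorem 4.8.** *Let $L=L_A$ or $L=S_A$ have the $P_\#$-property on $V=S^n$ or $V=H^n$.*

*(a) Every strictly feasible problem is solvable if and only if every minimal nonzero $A$-invariant subspace on which $A$ is neutral is also $A^*$-invariant. On $H^n$, this says that $A$ is unitarily similar to the direct sum of a stable matrix and a diagonal matrix with critical entries, either of which may be absent.*

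*(b) $L$ has the Q₀-property if and only if $A$ is stable, or $L=0$, or $V=S^2$ and $A$ has a pair of nonreal critical eigenvalues.*

*Proof.* By Lemma 3.7, $L$ is regular. Note that $L^*$ is the corresponding transformation for $A^*$.

(a) Suppose that Theorem 4.4(iii) holds, and let $U$ be a minimal subspace as in the statement. By Lemma 3.7(a), $U$ contains a nonzero $A^*$-invariant subspace $U'$. Then $U\cap U'^\perp$ is a proper $A$-invariant subspace of $U$, so it is zero. Hence $U'=U$.

Conversely, the range of a nonzero $X\in C$ contains such a minimal subspace $U$. If $U$ is $A^*$-invariant, then $A^*|_U=(A|_U)^*$ is neutral. So $U$ is the range of an element of $C'$, and Theorem 4.4(iii) holds.

Over $\mathbb C$, the minimal subspaces are the lines spanned by eigenvectors for critical eigenvalues. Splitting them off successively gives the stated form. Conversely, in that form every such eigenvector is also an eigenvector of $A^*$.

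(b) Suppose that $L$ has the Q₀-property and $A$ is not stable. By Corollary 3.8, $A$ is neutral. Then $A^*$ is neutral too, so $\sigma=I$.

In case (c) of Corollary 4.6, we get $L=0$. In case (b), Lemma 3.7(a) shows that $A$ has no nonzero proper invariant subspace. Then either $n=1$ and $L=0$, or $V=S^2$ and the eigenvalues of $A$ are nonreal.

Conversely, the three listed cases fall under (a), (c) and (b) of Corollary 4.6, respectively. □

Our last example shows that even strict feasibility can be insufficient for a $P_\#$-operator.

**Example 4.9.** Let
$$A=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
Then $L_A$ is the $P_\#$-operator of [14, Example 3.14]. Its range consists of the matrices with $(2,2)$-entry zero. So $Q\in I+R(L_A)$, and the problem is strictly feasible.

A solution would have $y_{22}=1$, and $X\ne0$ because $Q$ is indefinite. Thus $Y=(t,1)^T(t,1)$ and $X=r(1,-t)^T(1,-t)$ for some real $t$ and $r>0$. The equation $Y=L_A(X)+Q$ becomes
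$$t^2=1+2r(1-t),\qquad t=2+rt(t-1).$$
The second equation excludes $t=1$. The first then gives $2r=-(1+t)$, so $t<-1$, and the second fails.

The matrix $A$ is similar to $\operatorname{diag}(1,0)$, for which every strictly feasible problem is solvable by Theorem 4.8(a). This property therefore depends on the angles between eigenvectors. By Corollary 3.8, the pseudo Q-property depends only on the similarity class.

**Remark 4.10.** Theorems 3.3, 4.4 and 4.5 apply to every Z-transformation. The last two describe solvability of all strictly feasible, respectively all feasible, problems only when $L$ is regular. A nonregular Z-transformation, such as $-I$, may have the Q₀-property because fewer of its problems are feasible. We have not classified those transformations.
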